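\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Log-Concave Kac Models: Spectral Gaps of Gibbs Samplers for I.I.D.\ Vectors Conditioned on Their Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $n$ independent vectors with a common log-concave density on $\R^d$, and condition on their sum.
We study the random-scan Gibbs sampler that redraws $l$ of the vectors at a time, a Kac-type model with $d$ conservation laws.
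Our bounds are uniform over the density and the value of the sum, and they require no smoothness, strong convexity or rounding.
For $l=2$ and every $n$, the spectral gap is at least $c/(n d^{12}\log(2d))$, which is the optimal order in~$n$.
The dependence on the dimension disappears for very small blocks.
If $l \geq C_\varepsilon \log^2(2d)$ and $n \geq (2d)^{C_\varepsilon}$, then the gap lies between $(1-\varepsilon)l/n$ and $l/n$, the value for independent components.
An example shows that no dimension-free bound holds for $l=2$.
The proofs combine the spectral telescope of Qin and Wang with a smoothing estimate: the normalized sum of $C\log^2(2d)$ independent copies of an isotropic log-concave vector has a bounded Fisher information matrix.
\end{abstract}

\section{Introduction}

Many Gibbs samplers move on a set where some quantity is conserved.
Particles collide and keep their total momentum, rows of a table are redrawn with the column sums fixed, and observations are resampled given a sufficient statistic \citep{diaconis2013}.
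The basic question goes back to \cite{kac1956}: does a system of $n$ components relax in $O(n)$ updates, as it would if the components were independent?
This paper gives a positive answer when the components have a common log-concave law on $\R^d$ and their sum is conserved, and it quantifies the role of~$d$.

Our starting point is the spectral telescope of \cite{qin2022}, which carries the local-to-global method behind spectral independence \citep{alev2020,anari2020} to general state spaces.
It bounds the gap of a Gibbs sampler through correlation coefficients of the conditional distributions of the target.
Qin and Wang name targets without a density, and models of Kac's type, as directions for further work.
They also point to the main obstacle, which is that the conditional distributions are seldom tractable.
Their own example, the uniform law on a simplex, is solved by orthogonal polynomials.

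Much of what is known about conservative samplers on continuous spaces rests on explicit structure or on scalar components.
Kac's walk on the sphere was analyzed by \cite{janvresse2001} and \cite{carlen2003}.
The simplex and related Gamma-type models are treated by \cite{caputo2008}, \cite{smith2014} and \cite{caputo2026}.
\cite{caputo2003,caputo2004} replaced explicit computations in the induction of \cite{carlen2003} by local limit theorems, covering in particular scalar spins whose potential is a perturbation of a uniformly convex one.
\cite{barthe2013} study gradient Poincar\'e inequalities for conservative scalar spins with convex potentials.
For scalar components with a convex potential, \cite{caputo2022} find the gap of the nearest-neighbor sampler on a path.
A discrete vector-valued model, the two-row sampler for binary matrices, was recently solved by \cite{fu2026}.

General results on log-concave sampling do not settle the question.
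The bound of \cite{ascolani2024} requires a finite condition number.
The relaxation time bound of \cite{kook2026} for coordinate hit-and-run allows hard constraints, but it is cubic in the total dimension, here $(n-1)d$.

We prove two theorems, each valid for every log-concave density and every interior value of the sum.
Theorem~\ref{thm:pairs} says that the sampler that updates two vectors at a time has relaxation time at most $n$ times a polynomial in~$d$.
We are not aware of an earlier bound linear in $n$ for general log-concave vectors, even when $d=2$.
Theorem~\ref{thm:blocks} says that, once $n$ exceeds a polynomial in $d$, blocks of size $O(\log^2 (2d))$ achieve nearly the gap of independent components.
The number of conservation laws may thus be superpolynomially larger than the number of vectors that are allowed to move together.
For components that are not identically distributed, even blocks of size $d$ can be arbitrarily slow.

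Section~\ref{sec:prelim} sets up the sampler and collects the facts we quote.
Section~\ref{sec:main} states the results.
Section~\ref{sec:example} gives a target for which pair updates do slow down as $d$ grows.
The proofs are in Section~\ref{sec:derivation}.

\subsection{From large blocks to small ones: High level ideas}

The argument has three parts.

First, we show that $m \gg d^3$ conditioned vectors are nearly uncorrelated, in the sense that the telescope requires.
Near the center, the joint density of two of them is a kernel with one positive eigenvalue, plus a small error.
Far from the center, conditioning can distort the geometry without limit.
We avoid estimating this distortion by showing that, if each of the two vectors is typical given the other, then both are near the center.
The telescope then reduces the problem to $O(d^3)$ vectors, where convexity and symmetry give a polynomial bound.
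This proves Theorem~\ref{thm:pairs}.

Second, we show that log-concave laws become smooth after very few convolutions.
A group of $O(\log d)$ vectors can absorb a shift of the sum, leaving a random residual shift of half the size.
The next group absorbs the residual, and so on.
After $O(\log d)$ groups, a crude bound handles what is left.
It follows that a block of size $O(\log^2 d)$ has no nearly conserved additive quantities besides the affine ones.

Third, we read the telescope as an identity.
At each level, the variance that a function loses is determined by its additive part.
By Theorem~\ref{thm:pairs}, a slowly relaxing function must lose variance at almost the largest possible rate, so it is almost additive at some level.
There the second part applies, and Theorem~\ref{thm:blocks} follows.

\section{Preliminaries} \label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.
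We write $\avg$ for a uniform average over a finite set.

\subsection{The sampler and its hierarchy}

Let $\mu$ be a log-concave probability density on $\R^d$, and let $K$ be the interior of its support.
We use the same symbol for a density and its measure.
For $n \geq 2$ and $s \in nK$, let $\pi_{n,s}$ be the probability measure on the affine space
\[
\{(x_1,\dots,x_n) \in (\R^d)^n : x_1+\dots+x_n = s\}
\]
with density proportional to $\prod_i \mu(x_i)$.
Let $X=(X_1,\dots,X_n) \sim \pi_{n,s}$.
For $\Gamma \subset [n] = \{1,\dots,n\}$, put $S_\Gamma = \sum_{i\in\Gamma} X_i$, and put $S_l = S_{[l]}$.
We write $\E_0$ for expectations under which the $X_i$ are instead independent with law $\mu$.
The $m$-fold convolution of $\mu$ is~$p_m$.

One step of the Gibbs sampler with block size $l \in \{2,\dots,n\}$ picks a uniformly random $\Gamma$ with $|\Gamma|=l$, and redraws $X_\Gamma$ from its conditional law $\pi_{l,S_\Gamma}$ given the other vectors $X_{-\Gamma}$.
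Let $P_\Gamma f = \E[f \mid X_{-\Gamma}]$.
The Markov operator $\avg_{|\Gamma|=l} P_\Gamma$ is positive semi-definite, so its spectral gap is the infimum of $\D_l(f)/\Var f$ over nonconstant $f \in L^2(\pi_{n,s})$, where
\[
\D_l(f) = \avg_{|\Gamma|=l} \|f - P_\Gamma f\|^2 .
\]
Let $\Gap_d(n,l)$ be the infimum of this gap over all log-concave $\mu$ on $\R^d$ and all $s \in nK$.
For every $\mu$ and $s$, the gap is at most
\begin{equation} \label{eq:upper}
\frac{l-1}{n-1} \leq \frac{l}{n}.
\end{equation}
This follows by taking $f = u\cdot X_1$, since $P_\Gamma f = u\cdot S_\Gamma/l$ when $1 \in \Gamma$, and the correlation of $u\cdot X_1$ and $u \cdot X_2$ is $-1/(n-1)$.

We measure the additive part of $f$ by
\[
A(f) = \sum_{i=1}^n \Var (\E[f \mid X_i]).
\]
For $|\Lambda| = m$, let $f_\Lambda$ be $f$ viewed as a function of $X_\Lambda \sim \pi_{m,S_\Lambda}$, with $X_{-\Lambda}$ frozen.
The law of total variance gives, for $2 \leq l \leq m \leq n$,
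\begin{align}
\D_m(f) &= \avg_{|\Lambda|=m} \E[\Var f_\Lambda], \qquad \D_l(f) = \avg_{|\Lambda|=m} \E[\D_l(f_\Lambda)], \label{eq:window}\\
\D_{m-1}(f) &= \D_m(f) - \frac1m \avg_{|\Lambda|=m} \E[A(f_\Lambda)]. \label{eq:step}
\end{align}
So $\D_l(f)$ is nondecreasing in $l$, and
\begin{equation} \label{eq:telescope}
\Gap_d(n,l) \geq \Gap_d(n,m)\,\Gap_d(m,l).
\end{equation}
This is the spectral telescope of \cite{qin2022} in our setting.

\subsection{Facts about log-concave laws}

Marginals, conditionals on affine subspaces, and convolutions of log-concave densities are log-concave.
A law is isotropic if it has mean zero and identity covariance.
In (F1)--(F3), $Y$ has an isotropic log-concave density $\nu$ on $\R^N$.

\begin{enumerate}
\item[(F1)] For every seminorm and $p \geq 1$, $(\E\|Y\|^p)^{1/p} \leq Cp\,\E\|Y\|$.
Hence $\Prob(|Y|>R) \leq Ce^{-cR/\sqrt N}$.
See \cite{brazitikos2014}.

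\item[(F2)] If $|z| \leq 1/9$, then $\nu(z) \geq e^{-CN}\sup\nu$ \citep[Section 5]{lovasz2007}.
By log-concavity, for such $z$, all $x$ and all $\epsilon\in(0,1)$,
\begin{equation} \label{eq:core}
\nu((1-\epsilon)x+\epsilon z) \geq e^{-CN\epsilon}\nu(x).
\end{equation}

\item[(F3)] For smooth $g$, $\Var g(Y) \leq \psi_N \E|\nabla g(Y)|^2$, where $\psi_N = C\log(2N) \geq 1$ \citep{klartag2023}.

\item[(F4)] The Laplace transform of $\mu$ has an open domain.
Hence, for each $a \in K$, there is a unique $\theta$, smooth in $a$, such that $\mu_a(x) \propto e^{\theta\cdot x}\mu(x)$ has mean~$a$ \citep{barndorff1978}.

\item[(F5)] If three independent real random variables have densities with total variations $b_1,b_2,b_3$, then their sum has Fisher information at most $C(b_1b_2+b_1b_3+b_2b_3)$ \citep{bobkov2014}.
\end{enumerate}

Replacing $\mu$ by $\mu_a$ does not change $\pi_{n,s}$, and the sampler commutes with invertible affine maps of $\R^d$.
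Taking $a = s/n$, we may therefore assume that $\mu$ is isotropic and $s=0$.
We call this \emph{standard position}.

\section{Spectral Gaps under a Conservation Law} \label{sec:main}

\subsection{Pair updates}

\begin{theorem} \label{thm:pairs}
For all $d \geq 1$ and $n \geq 2$,
\[
\Gap_d(n,2) \geq \frac{c}{n\,d^{12}\log(2d)}.
\]
\end{theorem}

The theorem covers hard constraints.
If $\mu$ is uniform on a simplex, then $\pi_{n,s}$ is uniform on the nonnegative real $n \times (d+1)$ tables with unit row sums and given positive column sums.
The bound holds however unbalanced these column sums are.
Another example is the uniform law on $n$-tuples of positive semi-definite matrices that sum to the identity.

A standard path comparison \citep[cf.][]{sasada2013} gives the diffusive scaling for local updates.

\begin{corollary} \label{cor:lattice}
Index the vectors by the box $\{1,\dots,L\}^r$, where $L \geq 2$ and $n = L^r$.
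The sampler that updates a uniformly chosen pair of nearest neighbors has spectral gap between
\[
\frac{c_r}{nL^2 d^{12}\log(2d)} \quad\text{and}\quad \frac{C_r}{nL^2},
\]
where $c_r, C_r>0$ depend only on $r$.
\end{corollary}

For $r=1$, this is the single-site Gibbs sampler for a random walk bridge in $\R^d$ with log-concave steps.

\subsection{Blocks of polylogarithmic size}

\begin{theorem} \label{thm:blocks}
For all $d \geq 1$ and $2 \leq l \leq n$,
\[
\Gap_d(n,l) \geq \frac{l}{n}\left(1 - \frac{C\log(2d)}{\sqrt l} - \frac{C\log(2d)}{\log n}\right).
\]
\end{theorem}

By \eqref{eq:upper}, the gap is therefore within a factor $1-\varepsilon$ of $l/n$ whenever $l \geq C\varepsilon^{-2}\log^2(2d)$ and $n \geq (2d)^{C/\varepsilon}$.
In this range of $n$, the bound for pairs also improves.

\begin{corollary} \label{cor:largen}
If $n \geq (2d)^C$, then $\Gap_d(n,2) \geq c/(n\,d^3\log^7(2d))$.
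\end{corollary}

\subsection{Correlation and smoothing}

Two estimates behind these theorems may be useful elsewhere.
The first concerns the summation-based correlation coefficient of \cite{qin2022}, whose smallest possible value for $m$ components is $1/m$.
It says that this coefficient is at most $(1+\delta_m)/m$.
Throughout, $m_0 = \lceil C_0d^3\rceil$, where $C_0$ is a sufficiently large absolute constant.

\begin{proposition} \label{pro:corr}
Let $m \geq m_0$ and $X \sim \pi_{m,s}$.
Then, with $\delta_m = C\sqrt{d^3/m} \leq 1$, all square-integrable $\phi_1,\dots,\phi_m$ satisfy
\begin{equation} \label{eq:corr}
\Var\sum_{i=1}^m \phi_i(X_i) \leq (1+\delta_m)\sum_{i=1}^m \Var\phi_i(X_i).
\end{equation}
Moreover, for $m_0 \leq l \leq n$,
\begin{equation} \label{eq:largeblocks}
\Gap_d(n,l) \geq \frac ln\left(1 - C\sqrt{d^3/l}\right) \geq \frac{l}{2n}.
\end{equation}
\end{proposition}

The second estimate concerns unconditioned sums.
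Let $J_m$ be the smallest constant such that
\[
|\E_0\nabla G(S_m)|^2 \leq J_m\, \E_0[G(S_m)^2]
\]
for all smooth $G$ that are bounded together with their derivatives.
This is the operator norm of the Fisher information matrix of $p_m$.

\begin{proposition} \label{pro:fisher}
If $\mu$ is isotropic and log-concave, and $m \geq C\log^2(2d)$, then $J_m \leq 18/m$.
\end{proposition}

The Cram\'er--Rao inequality gives $J_m \geq 1/m$.
Note that $J_1$ may be infinite.
The use of a Poincar\'e inequality to control Fisher information along the central limit theorem goes back to \cite{artstein2004} and \cite{johnson2004}, where the excess information decays like $1/m$.
The point of our proof is that the influence of the initial information decays exponentially in $m/\psi_d$.

\subsection{Additional remarks}

The common law is essential.
Let $n>d$, let $u_1,\dots,u_n \in \R^d$ be such that any $d$ of them are linearly independent, and let $X_i$ be Gaussian with covariance $u_iu_i^\top+\epsilon I$.
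The sum of any $l \leq d$ of these vectors determines each of them up to an error of order $\sqrt\epsilon$.
The variance of $X_1$ given $S_n$ stays bounded away from zero.
So the gap tends to zero with $\epsilon$.

Two questions remain open.
We have not found the true dependence on $d$ for pairs.
For large $n$, Corollary~\ref{cor:largen} and Proposition~\ref{pro:example} below place the worst relaxation time between $cn\log d$ and $Cnd^3\log^7(2d)$.
We also do not know whether polylogarithmic blocks achieve a gap of order $l/n$ when $n$ is smaller than a fixed power of~$d$.

\section{An Example} \label{sec:example}

In the following example, pair updates nearly conserve a quantity that is not linear.

\begin{proposition} \label{pro:example}
Let $d \geq 2$, $\mu(x) \propto e^{-\|x\|_\infty}$, $s=0$ and $n \geq m_0$.
Then the sampler with block size $2$ has spectral gap at most $C/(n\log d)$.
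\end{proposition}

\begin{proof}
By \eqref{eq:upper}, we may assume that $d$ is large.
Let $f = \sum_i\|X_i\|_\infty$.
This is a norm on a space of dimension $(n-1)d$, on which $\pi_{n,0}$ has density proportional to $e^{-f}$.
So $f$ has a Gamma law with variance $(n-1)d$.
By the density bound \eqref{eq:dom}, proved in Section~\ref{ssec:local}, the law of $(X_1,X_2)$ is at most $C\mu\otimes\mu$.
It therefore suffices to show that
\begin{equation} \label{eq:example}
\E_0\Var(\|X_1\|_\infty+\|X_2\|_\infty \mid Z) \leq Cd/\log d, \qquad Z = X_1+X_2.
\end{equation}

Let $U_i$ be $\|X_i\|_\infty$ plus an independent standard exponential variable.
Then $U_i$ is Gamma with shape $d+1$, and $X_i$ is uniform on $[-U_i,U_i]^d$ given $U_i$.
It is enough to estimate $\sigma = U_1+U_2$ from $Z$ with mean squared error $Cd/\log d$.
Given $Z$, the density of $(U_1,U_2)$ is proportional to
\[
e^{-\sigma}\prod_{k=1}^d \bigl(\min\{2U_1,\,2U_2,\,\sigma-|Z_k|\}\bigr)_+ .
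\]
Let $\mathcal Q$ be the event that $U_1,U_2 \in [0.9d,1.1d]$.
Its complement has probability at most $Ce^{-cd}$.
On $\mathcal Q$, the $k$th factor equals $(\sigma-|Z_k|)_+$ whenever $|Z_k| \geq d/2$.
So the density of $\sigma$ given $Z$ and $\mathcal Q$ is the product of these factors and a log-concave function.
The inequality of \cite{brascamp1976} gives
\[
\Var(\sigma \mid Z,\mathcal Q) \leq \E_0[\min\{1/I,\,3d^2\} \mid Z,\mathcal Q], \qquad I = \sum_{k:\,|Z_k| \geq d/2}(\sigma-|Z_k|)^{-2}.
\]
Here we used that $1/I \leq 3d^2$ if the sum is nonempty, and that the variance is at most $3d^2$ in any case.

Now fix $(U_1,U_2)$ in $\mathcal Q$.
The variables $\sigma-|Z_k|$ are independent, with density $t/(2U_1U_2)$ at $t \in (0,d]$.
By Chernoff's bound, outside an event of probability $Ce^{-c\sqrt d}$, each interval $(2^{-j-1}d,2^{-j}d]$ with $0 \leq j \leq \frac14\log_2 d$ contains at least $c4^{-j}d$ of them.
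Each interval then contributes at least $c/d$ to $I$, so $I \geq c(\log d)/d$.
Thus the estimator $\E_0[\sigma \mid Z,\mathcal Q]$, set to $2d$ where it is undefined, has mean squared error at most $Cd/\log d$.
This proves \eqref{eq:example}.
\end{proof}

\section{Derivation of Main Results} \label{sec:derivation}

\subsection{Local estimates} \label{ssec:local}

We need a local limit theorem that is uniform over log-concave laws.
For isotropic $\mu$, let $q_m(z) = (2\pi m)^{d/2}p_m(\sqrt m\,z)$.

\begin{lemma} \label{lem:clt}
For $m \geq m_0/4$, $j \in \{0,1,2,3\}$, unit vectors $v$ and all $z \in \R^d$,
\[
\bigl|\partial_v^j\bigl(q_m(z)-e^{-|z|^2/2}\bigr)\bigr| \leq C\sqrt{d^3/m} \leq 1/100.
\]
\end{lemma}

\begin{proof}
Let $\hat\mu$ be the characteristic function.
The one-dimensional marginals of $\mu$ are isotropic and log-concave.
By (F1), $|\log\hat\mu(\xi)+|\xi|^2/2| \leq C|\xi|^3$ for $|\xi| \leq c$.
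The marginal densities are unimodal and uniformly bounded, so $|\hat\mu(\xi)| \leq C/|\xi|$.
For $|\xi|$ in a compact subset of $(0,\infty)$, $|\hat\mu(\xi)|$ is uniformly less than~$1$, because the isotropic log-concave laws on $\R$ form a weakly compact set of absolutely continuous laws.
Together these give $|\hat\mu(\xi)|^2 \leq (1+c|\xi|^2)^{-1}$ for all $\xi$.

By Fourier inversion, the quantity in the lemma is at most
\[
(2\pi)^{-d/2}\int|\xi\cdot v|^j\,\bigl|\hat\mu(\xi/\sqrt m)^m-e^{-|\xi|^2/2}\bigr|\,\df\xi .
\]
For $|\xi| \leq m^{1/6}$, the difference is at most $Cm^{-1/2}|\xi|^3e^{-|\xi|^2/2}$, and this region contributes at most $C\sqrt{d^3/m}$.
For $|\xi|>m^{1/6}$ and $m \geq 16d$, each of the two terms is at most
\[
(1+c|\xi|^2/m)^{-m/2} \leq e^{-c'm^{1/3}}\bigl(1+c|\xi|^2/(16d)\bigr)^{-4d}.
\]
In polar coordinates, this region contributes at most $C^de^{-c'm^{1/3}}$.
That is at most $m^{-1/2}$ when $C_0$ is large.
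\end{proof}

Let $X \sim \pi_{m,0}$ be in standard position, with $m \geq m_0/2$, and let $1 \leq j \leq m/(2d)$.
The density of $(X_1,\dots,X_j)$ with respect to $\mu^{\otimes j}$ is $p_{m-j}(-S_j)/p_m(0)$.
Since $(m/(m-j))^{d/2} \leq 2$, Lemma~\ref{lem:clt} gives
\begin{equation} \label{eq:dom}
c\,\ind\{|z| \leq \sqrt m/2\} \leq \frac{p_{m-j}(-z)}{p_m(0)} \leq C.
\end{equation}

Conditioning changes the mean of the remaining vectors, and with it their natural scale.
For $a \in K$, let $\Sigma_a$ be the covariance of $\mu_a$, and put $|v|_a^2 = v^\top\Sigma_a^{-1}v$.
In standard position, $|\cdot|_0$ is the Euclidean norm.
Let $m \geq m_0$.
Given $X_1$, the other vectors have law $\pi_{m-1,-X_1}$ and mean $a = -X_1/(m-1)$.
Applying \eqref{eq:dom} to this law, in its own standard position, shows that each of them has conditional law at most $C\mu_a$.
By (F1), for $j \geq 2$ and $R>0$,
\begin{equation} \label{eq:tail}
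\Prob(|X_j-a|_a>R \mid X_1) \leq Ce^{-cR/\sqrt d} \quad\text{almost surely}.
\end{equation}

The local norms vary slowly.
This is the self-concordance property used by \cite{bubeck2015}.

\begin{lemma} \label{lem:norms}
There is an absolute constant $c_0>0$ such that, if $a,b \in K$ and $|b-a|_a \leq c_0$, then $\frac12|\cdot|_a \leq |\cdot|_b \leq 2|\cdot|_a$.
\end{lemma}

\begin{proof}
Let $h = b-a$, $\Sigma(t) = \Sigma_{a+th}$ and $r(t) = |h|_{a+th}$.
The tilt parameter has derivative $\Sigma(t)^{-1}h$.
If $Y$ is a centered draw from $\mu_{a+th}$, then
\[
u^\top\Sigma'(t)u = \E[(u\cdot Y)^2\,(\Sigma(t)^{-1}h\cdot Y)].
\]
By Cauchy--Schwarz and (F1), $-Cr\Sigma \preceq \Sigma' \preceq Cr\Sigma$.
Hence $|r'| \leq Cr^2$.
For small $c_0$ we get $r \leq 2c_0$ on $[0,1]$, and then $\frac14\Sigma(0) \preceq \Sigma(1) \preceq 4\Sigma(0)$.
\end{proof}

Below, $\rho$ is the law of $X_1$ under $\pi_{m,0}$ in standard position, and
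\[
\Ball = \{x \in \R^d : |x| \leq \sqrt m/4\}.
\]
By \eqref{eq:dom}, $\rho \leq C\mu$ everywhere and $\rho \geq c\mu$ on $\Ball$.

\subsection{The correlation coefficient}

In this subsection we prove Proposition~\ref{pro:corr}.
For $\phi,\chi \in L^2(\rho)$, let $\beta(\phi,\chi) = \E[\phi(X_1)\chi(X_2)]$.
This form is symmetric.

\begin{lemma} \label{lem:cov}
If $m \geq m_0$ and $\int\phi\,\df\rho = 0$, then $\beta(\phi,\phi) \leq C(d/m)^{3/2}\|\phi\|_\rho^2$.
\end{lemma}

\begin{proof}
Let $\phi \in L^2(\rho)$ be arbitrary for now.

\emph{Outside $\Ball\times\Ball$.}
Put $R = \sqrt m/24$ and
\[
a = -\frac{X_1}{m-1}, \qquad b = -\frac{X_2}{m-1}, \qquad w = -\frac{X_1+X_2}{m-2}.
\]
These points lie in $K$ almost surely.
Let $E_1 = \{|X_2-a|_a>R\}$ and $E_2 = \{|X_1-b|_b>R\}$.
We claim that $X_1,X_2 \in \Ball$ if neither event occurs.

Indeed, $w-a = -(X_2-a)/(m-2)$, so $|w-a|_a \leq c_0$.
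By Lemma~\ref{lem:norms}, $|X_2-a|_w \leq 2R$, and likewise $|X_1-b|_w \leq 2R$.
So $M = \max\{|X_1|_w,|X_2|_w\}$ satisfies $M \leq 2R+M/(m-1)$, and $M \leq 3R$.
Then $|w|_w \leq 6R/(m-2) \leq c_0$.
Lemma~\ref{lem:norms}, applied to $w$ and $0$, gives $|X_1|,|X_2| \leq 6R$, as claimed.

By \eqref{eq:tail}, $\Prob(E_1 \mid X_1) \leq Ce^{-c\sqrt{m/d}} \leq C(d/m)^3$.
Hence
\[
\E[|\phi(X_1)\phi(X_2)|\ind_{E_1}] \leq \E[\phi(X_1)^2\ind_{E_1}]^{1/2}\,\|\phi\|_\rho \leq C(d/m)^{3/2}\|\phi\|_\rho^2 ,
\]
and the same holds for $E_2$.

\emph{Inside $\Ball\times\Ball$.}
The function $W(z) = -\log p_{m-2}(-z)$ is convex, so $H = \nabla^2W(0) \succeq 0$.
By Lemma~\ref{lem:clt}, its second and third derivatives have operator norms $O(m^{-1})$ and $O(m^{-3/2})$ on $\{|z| \leq \sqrt m/2\}$.
For $x,y \in \Ball$, the quantity $W(x+y)-W(x)-W(y)+W(0)$ is therefore $O(|x||y|/m)$, and it differs from $x^\top Hy$ by $O(m^{-3/2}(|x|+|y|)^3)$.
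So the density of $(X_1,X_2)$ with respect to $\mu\otimes\mu$ on $\Ball\times\Ball$ is
\[
\frac{e^{-W(x+y)}}{p_m(0)} = \alpha(x)\alpha(y)\Bigl[1-x^\top Hy+O\bigl(m^{-3/2}(|x|+|y|)^3\bigr)\Bigr],
\]
where $\alpha(x) = e^{-W(x)}(e^{W(0)}/p_m(0))^{1/2}$ lies between $c$ and $C$.
The term containing $H$ contributes a nonpositive amount to $\beta(\phi,\phi)$.
By (F1), the error term has norm at most $C(d/m)^{3/2}$ in $L^2(\mu\otimes\mu)$.
Also $\|\phi\ind_\Ball\|_\mu \leq C\|\phi\|_\rho$.

Combining the two regions, we have for every $\phi \in L^2(\rho)$
\[
\beta(\phi,\phi) \leq \Bigl(\int_\Ball\phi\,\alpha\,\df\mu\Bigr)^2+\eta\|\phi\|_\rho^2, \qquad \eta = C(d/m)^{3/2} \leq 1.
\]
If $\phi$ has mean zero, apply this to $\phi+t$, with the constant $t$ chosen to make the integral vanish.
The result is $\beta(\phi,\phi)+t^2 \leq \eta(\|\phi\|_\rho^2+t^2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:corr}]
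Center the $\phi_i$, and write $\phi_i = \bar\phi+\chi_i$ with $\sum_i\chi_i = 0$.
Then
\[
\sum_i\|\phi_i\|_\rho^2 = m\|\bar\phi\|_\rho^2+\sum_i\|\chi_i\|_\rho^2, \qquad
\sum_{i\neq j}\beta(\phi_i,\phi_j) = m(m-1)\beta(\bar\phi,\bar\phi)-\sum_i\beta(\chi_i,\chi_i).
\]
Since $\E[(\sum_j\chi(X_j))^2] \geq 0$, we have $\beta(\chi,\chi) \geq -\|\chi\|_\rho^2/(m-1)$ for every $\chi$.
Together with Lemma~\ref{lem:cov}, this gives \eqref{eq:corr}.

Let $f \in L^2(\pi_{m,s})$ have mean zero, and let $\phi_i(X_i) = \E[f \mid X_i]$.
Then $A(f) = \E[f\sum_i\phi_i(X_i)]$.
By Cauchy--Schwarz and \eqref{eq:corr},
\begin{equation} \label{eq:A}
A(f) \leq (1+\delta_m)\Var f.
\end{equation}
Inserting this in \eqref{eq:step} at each level yields
\[
\Gap_d(n,l) \geq \prod_{m=l+1}^n\Bigl(1-\frac{1+\delta_m}{m}\Bigr) = \frac ln\prod_{m=l+1}^n\Bigl(1-\frac{\delta_m}{m-1}\Bigr).
\]
As $\sum_{m>l}\delta_m/(m-1) \leq C\sqrt{d^3/l}$, we obtain \eqref{eq:largeblocks}.
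None of the constants above grows with $C_0$, so $C_0$ can be chosen as required.
\end{proof}

\subsection{Pair updates}

The next lemma supplies the bottom of the telescope.
Its proof contracts a configuration towards the center, using pair moves only, and then smooths the test function in the room that this creates.

\begin{lemma} \label{lem:base}
For $m \geq 2$, $\Gap_d(m,2) \geq c/(m^4d^3\log(2md))$.
\end{lemma}

\begin{proof}
Translate so that $s=0$.
Let $\nu$ be the density of $X \sim \pi_{m,0}$ on $V = \{x : \sum_ix_i = 0\}$, a space of dimension $N = (m-1)d$.
It is log-concave and invariant under permutations of the $m$ vectors.
So $X$ has mean zero, and its covariance is the tensor product of the centering projection on $\R^m$ and a $d\times d$ matrix.
After a linear map of $\R^d$, we may assume that $\nu$ is isotropic on $V$.
By density, we may assume that $f$ is smooth with compact support in $V$.
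Put $h_{ij} = \|f-P_{\{i,j\}}f\|$.

Call a random point of $V$ \emph{admissible} if its law is at most $C\nu$.
If two admissible points $Y,Y'$ differ only in positions $i$ and $j$, then $P_{\{i,j\}}f$ takes the same value at both.
Hence
\begin{equation} \label{eq:move}
\E[(f(Y)-f(Y'))^2] \leq Ch_{ij}^2.
\end{equation}

\emph{Contraction.}
Let $t = 1/(m^2d)$.
For each pair $i<j$ in turn, apply the map
\[
(x_i,x_j) \mapsto ((1-t)x_i+tx_j,\; tx_i+(1-t)x_j).
\]
By symmetry and log-concavity, such a map does not decrease $\nu$.
Its determinant on $V$ is $(1-2t)^d$, and $(1-2t)^{dm^2/2} \geq c$.
So all the successive images of $X$ are admissible.

The composite map is given by a doubly stochastic $m\times m$ matrix $Q$ whose entries are at least $t(1-t)^{2m} \geq ct$.
Subtracting a multiple of the all-ones matrix, which vanishes on $V$, we get $Q = (1-\epsilon)Q'$ on $V$, where $\epsilon = c/(md)$ and $Q'$ is doubly stochastic.
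Since $Q'$ is a mixture of permutations, $\nu(Q'x) \geq \nu(x)$.
By \eqref{eq:core}, $\nu(Qx+\epsilon z) \geq c\,\nu(x)$ for $z \in V$ with $|z| \leq 1/9$.
Therefore $QX+\epsilon Z$ is admissible whenever $Z \in V$ is independent of $X$ and $|Z| \leq 1/9$.

\emph{Smoothing.}
Let $\mathcal H$ be an expander on $[m]$, that is, a graph with degrees at most $C$ such that
\[
\sum_{ij\in\mathcal H}|y_i-y_j|^2 \geq c|y|^2, \qquad y \in V.
\]
For $ij \in \mathcal H$, let $\xi_{ij} \in \R^d$ be independent, with density proportional to $(1-|\xi|^2)_+^{d+1}$.
A Beta integral shows that the Fisher information matrix of this density is $(d+1)(3d+2)d^{-1}I \preceq 10d\,I$.
With $e_1,\dots,e_m$ the standard basis of $\R^m$, put
\[
Z = \frac{c}{\sqrt m}\sum_{ij\in\mathcal H}(e_i-e_j)\otimes\xi_{ij}, \qquad F(y) = \E f(y+\epsilon Z).
\]
For small $c$, every partial sum of $Z$ has norm at most $1/9$.
So $X$ is joined to $QX+\epsilon Z$ by a sequence of admissible points that uses each pair at most twice.
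By Jensen's inequality and \eqref{eq:move},
\begin{equation} \label{eq:base1}
\E[(f(X)-F(QX))^2] \leq C\Bigl(\sum_{i<j}h_{ij}\Bigr)^2 \leq Cm^4\D_2(f).
\end{equation}

The Cram\'er--Rao inequality for shifts of $(\xi_{ij})$ gives
\[
\frac{c\,\epsilon^2}{m}\sum_{ij\in\mathcal H}|\nabla_iF(y)-\nabla_jF(y)|^2 \leq 10d\,\Var f(y+\epsilon Z).
\]
Thus $|\nabla F(y)|^2 \leq Cm^3d^3\Var f(y+\epsilon Z)$.
By the Efron--Stein inequality and \eqref{eq:move}, this variance, evaluated at $y = QX$, has mean at most $C\sum_{ij\in\mathcal H}h_{ij}^2$.
Since $Q$ is a Euclidean contraction, (F3) gives
\begin{equation} \label{eq:base2}
\Var F(QX) \leq C\psi_N\,m^3d^3\sum_{ij\in\mathcal H}h_{ij}^2 .
\end{equation}
By averaging, the vertices of $\mathcal H$ can be labeled so that the last sum is at most $Cm\D_2(f)$.
The lemma follows from \eqref{eq:base1} and \eqref{eq:base2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
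Let $m = \min\{n,m_0\}$.
Then $\Gap_d(n,m) \geq m/(2n)$, by \eqref{eq:largeblocks} or because $m=n$.
By \eqref{eq:telescope} and Lemma~\ref{lem:base},
\[
\Gap_d(n,2) \geq \frac{c}{n\,m^3d^3\log(2md)} \geq \frac{c}{n\,d^{12}\log(2d)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
For a pair $e$, let $h_e = \|f-P_ef\|$, and let $\tau_e$ exchange the two vectors.
Since $P_ef$ is invariant under $\tau_e$, $\|f\circ\tau_e-f\| \leq 2h_e$.
Join two sites $i,j$ by the lattice path that corrects one coordinate at a time.
The exchanges along this path carry $\{i,j\}$ to its last edge, and they preserve $\pi_{n,s}$.
By the triangle inequality, $h_{\{i,j\}} \leq 2\sum_eh_e$, where the sum is over the path.
Each path has length at most $rL$, and each edge lies on at most $L^{r+1}$ paths.
So $\D_2(f) \leq C_rL^2\avg_eh_e^2$, with the average over lattice edges, and Theorem~\ref{thm:pairs} gives the lower bound.

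For the upper bound, take $f = \sum_it_i\,u\cdot X_i$, where $t_i$ is the first coordinate of site $i$ and $\Var(u\cdot X_1) = 1$.
Then $\Var f \geq cnL^2$, while $h_e \leq 1$ for every lattice edge.
\end{proof}

\subsection{Smoothing by a few convolutions}

\begin{proof}[Proof of Proposition~\ref{pro:fisher}]
We first show that $J_3 \leq Cd^2$.
Let $v$ be a unit vector.
By \eqref{eq:core}, for small $\epsilon$ the laws of $(1-\epsilon)X_1\pm\epsilon v/9$ under $\E_0$ are at most $e^{Cd\epsilon}\mu$.
So they are within $Cd\epsilon$ of each other in total variation.
Equivalently,
\[
\int|\mu(x+tv)-\mu(x)|\,\df x \leq Cd\,t
\]
for small $t>0$.
Let $b_i$ be the total variation of the conditional density of $v\cdot X_i$, given the component of $X_i$ orthogonal to $v$.
Dividing by $t$ and using Fatou's lemma gives $\E_0b_i \leq Cd$.
Now condition on the three orthogonal components, and apply (F5) and Cauchy--Schwarz.
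Since the $b_i$ are independent, $|\E_0\partial_vG(S_3)|^2 \leq Cd^2\,\E_0[G(S_3)^2]$.

Next we use a Stein kernel, constructed as in \cite{courtade2019}.
Write $\psi = \psi_d$.
By (F3), $|\E_0[(v\cdot X_1)g(X_1)]| \leq \sqrt\psi\,|v|\,\|\nabla g\|_\mu$ for smooth Lipschitz $g$.
The Riesz representation theorem provides a matrix-valued function $\tau$ such that, for all $v$,
\[
\E_0[(v\cdot X_1)g(X_1)] = \E_0[\tau(X_1)v\cdot\nabla g(X_1)], \qquad \E_0|\tau(X_1)v|^2 \leq \psi|v|^2.
\]
Taking $g$ linear shows that $\E_0\tau(X_1) = I$.

Fix $L \geq 1$ and a unit vector $v$, and let $\zeta = v-L^{-1}\sum_{i\leq L}\tau(X_i)v$.
By independence, $\E_0|\zeta|^2 \leq \psi/L$.
Applying the identity for $\tau$ to each of $X_1,\dots,X_L$, we get
\[
\E_0\partial_vG(S_{L+m}) = \E_0\Bigl[\frac{v\cdot S_L}{L}\,G(S_{L+m})\Bigr]+\E_0[\zeta\cdot\nabla G(S_{L+m})].
\]
In the last term, condition on $X_1,\dots,X_L$ and use the definition of $J_m$.
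Cauchy--Schwarz then gives
\begin{equation} \label{eq:recursion}
\sqrt{J_{L+m}} \leq \frac{1+\sqrt{\psi J_m}}{\sqrt L}.
\end{equation}
With $L = \lceil4\psi\rceil$, this reads $\sqrt{\psi J_{L+m}} \leq (1+\sqrt{\psi J_m})/2$.
Starting from $m=3$ and iterating $O(\log(2d))$ times, we reach some $m_1 \leq C\psi\log(2d)$ with $\sqrt{\psi J_{m_1}} \leq 2$.
For $m \geq 2m_1$, one more use of \eqref{eq:recursion} gives $J_m \leq 9/(m-m_1) \leq 18/m$.
\end{proof}

We next deduce that a block sum reveals little about one vector, apart from linear information.
Let $T_0g(x) = \E_0g(x+S_{l-1})$.
The following lemma bounds the first singular value of $T_0$ beyond those of affine functions.
In dimension one, that quantity was studied by \cite{johnson2020}.

\begin{lemma} \label{lem:free}
Let $\mu$ be isotropic and $l \geq C\log^2(2d)$.
For $g \in L^2(p_l)$, the distance in $L^2(\mu)$ from $T_0g$ to the affine functions is at most $C\psi_d\,l^{-1}\|g\|_{p_l}$.
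\end{lemma}

\begin{proof}
Since $T_0$ is a contraction from $L^2(p_l)$ to $L^2(\mu)$, we may take $g$ smooth with compact support.
Split $S_{l-1}$ into independent sums $Y$ and $Y'$, each with at least $\lfloor(l-1)/2\rfloor$ terms, and let $g_1(z) = \E_0g(z+Y')$.
Apply Proposition~\ref{pro:fisher} to each partial derivative of $g_1$, and then to $g$.
In the Hilbert--Schmidt norm,
\[
\|\nabla^2T_0g(x)\|_{\mathrm{HS}}^2 \leq \frac Cl\,\E_0|\nabla g_1(x+Y)|^2 \leq \frac{C}{l^2}\,\E_0[g(x+Y+Y')^2].
\]
Subtract from $T_0g$ the affine function with the same mean and the same mean gradient.
By two uses of (F3), the remainder has squared norm at most $\psi_d^2\int\|\nabla^2T_0g\|_{\mathrm{HS}}^2\,\df\mu$.
\end{proof}

The same bound holds after conditioning on the sum of many vectors.
For the next two lemmas, assume that
\begin{equation} \label{eq:range}
l \geq C_1\log^2(2d), \qquad m \geq (dl)^{12},
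\end{equation}
where $C_1$ is a large absolute constant.
In particular, $m \geq 2m_0$ and $l \leq m/(2d)$.
Let $X \sim \pi_{m,0}$ be in standard position.
Put $Tg(x) = \E[g(S_l) \mid X_1 = x]$ and $\|g\|^2 = \E[g(S_l)^2]$.

\begin{lemma} \label{lem:conditioned}
Under \eqref{eq:range}, the distance in $L^2(\rho)$ from $Tg$ to the affine functions is at most $C\psi_d\,l^{-1}\|g\|$.
\end{lemma}

\begin{proof}
\emph{Outside $\Ball$.}
Let $R = m^{1/4}$, $a = -X_1/(m-1)$ and
\[
\mathcal G = \{|X_j-a|_a \leq R \text{ for } j = 2,\dots,l\}.
\]
By \eqref{eq:range}, $R/\sqrt d \geq l^3$ and $lR/\sqrt m \leq l^{-2}$.
By \eqref{eq:tail}, $\Prob(\mathcal G^c \mid X_1) \leq Cl^{-2}$.
We claim that
\begin{equation} \label{eq:outlier}
\Prob(\mathcal G\cap\{X_1\notin\Ball\} \mid S_l) \leq Cl^{-2}.
\end{equation}
In words, a large block sum is unlikely to be carried by a single vector.

Let $w = -S_l/(m-l)$, which lies in $K$ almost surely, and let $\Delta = |S_l-lw|_w = m|w|_w$.
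Both are functions of $S_l$.
We have
\[
w-a = -\frac{1}{m-l}\sum_{j=2}^l(X_j-a), \qquad X_1-w = (S_l-lw)-\sum_{j=2}^l(X_j-w).
\]
On $\mathcal G$, the first identity gives $|w-a|_a \leq \min\{c_0,R\}$.
By Lemma~\ref{lem:norms}, $|X_j-w|_w \leq 4R$ for $j = 2,\dots,l$.
If also $\Delta<\sqrt m/20$, then $|w|_w \leq c_0$, and the second identity gives
\[
|X_1| \leq 2|X_1|_w \leq 2(\Delta/m+\Delta+4lR) \leq \sqrt m/4 .
\]
So it suffices to prove \eqref{eq:outlier} when $\Delta \geq \sqrt m/20$.
Choose a linear functional $u$, depending only on $S_l$, with $|u(\cdot)| \leq |\cdot|_w$ and $u(S_l-lw) = \Delta$.
On $\mathcal G$, the second identity gives $|u(X_1-X_2)-\Delta| \leq 4lR$.
Given $S_l$, the variable $u(X_1-X_2)$ has an even log-concave density, which is at most $1/(2t)$ at $t>0$.
So the conditional probability of $\mathcal G$ is at most $ClR/\Delta \leq Cl^{-2}$.
This proves \eqref{eq:outlier}.

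Split $g(S_l)$ according to whether $\mathcal G$ occurs.
By Cauchy--Schwarz,
\begin{equation} \label{eq:outside}
\|\ind_{\Ball^c}Tg\|_\rho^2 \leq 2\,\E[g(S_l)^2\ind_{\mathcal G}\ind\{X_1\notin\Ball\}]+2\,\E[\Prob(\mathcal G^c \mid X_1)\,g(S_l)^2] \leq Cl^{-2}\|g\|^2.
\end{equation}

\emph{Inside $\Ball$.}
Let $g_0(z) = g(z)\ind\{|z| \leq \sqrt m/2\}$.
By \eqref{eq:dom}, $\|g_0\|_{p_l} \leq C\|g\|$.
Let $Y \sim p_{l-1}$, so that $\E_0|Y|^2 \leq ld$.
For $x \in \Ball$,
\[
Tg(x) = \E_0[g(x+Y)\,r_x(Y)], \qquad r_x(y) = \frac{p_{m-l}(-x-y)}{p_{m-1}(-x)}.
\]
The function $e^{-|z|^2/2}$ is $1$-Lipschitz, so Lemma~\ref{lem:clt} gives
\[
r_x(y) \leq C, \qquad |r_x(y)-1| \leq C\Bigl(\sqrt{d^3/m}+ld/m+|y|/\sqrt m\Bigr).
\]
Thus $\E_0[(r_x(Y)-1)^2]$ and $\E_0[r_x(Y)\ind\{|Y|>\sqrt m/4\}]$ are both at most $Cl^{-2}$.
Now
\[
Tg(x)-T_0g_0(x) = \E_0[g_0(x+Y)(r_x(Y)-1)]+\E_0[(g-g_0)(x+Y)\,r_x(Y)],
\]
and the second integrand vanishes unless $|Y|>\sqrt m/4$.
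By Cauchy--Schwarz, the square of the left side is at most $Cl^{-2}(T_0(g_0^2)(x)+T(g^2)(x))$.
Since $\rho \leq C\mu$,
\begin{equation} \label{eq:inside}
\|\ind_\Ball(Tg-T_0g_0)\|_\rho^2 \leq Cl^{-2}\|g\|^2.
\end{equation}

Finally, let $\lambda$ be the projection of $T_0g_0$ onto the affine functions in $L^2(\mu)$.
By Lemma~\ref{lem:free}, $\|T_0g_0-\lambda\|_\rho \leq C\psi_d\,l^{-1}\|g\|$.
Also $\|\lambda\|_\mu \leq C\|g\|$, so Cauchy--Schwarz and (F1) give
\[
\|\ind_{\Ball^c}\lambda\|_\rho^2 \leq C\mu(\Ball^c)^{1/2}\|g\|^2 \leq C\sqrt{d/m}\,\|g\|^2 \leq Cl^{-2}\|g\|^2.
\]
Together with \eqref{eq:outside} and \eqref{eq:inside}, these bounds give $\|Tg-\lambda\|_\rho \leq C\psi_d\,l^{-1}\|g\|$.
\end{proof}

\subsection{Blocks of polylogarithmic size}

We now show that small blocks relax the additive part of any function at the full rate.

\begin{lemma} \label{lem:additive}
Under \eqref{eq:range}, every $f \in L^2(\pi_{m,s})$ satisfies
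\[
\D_l(f) \geq \frac lm\Bigl(A(f)-\frac{C\psi_d}{\sqrt l}\Var f\Bigr).
\]
\end{lemma}

\begin{proof}
Work in standard position, with $\E f = 0$ and $\Var f = 1$.
By \eqref{eq:A}, $A(f) \leq 2$.
Let $\phi_i(X_i) = \E[f \mid X_i]$ and $G_\Gamma = \sum_{i\in\Gamma}\phi_i(X_i)$.
All averages below are over $|\Gamma| = l$.
Expanding $\|f-P_\Gamma f-G_\Gamma\|^2 \geq 0$ gives
\[
\|f-P_\Gamma f\|^2 \geq 2\langle f,G_\Gamma\rangle-\|G_\Gamma\|^2-2\langle f,P_\Gamma G_\Gamma\rangle.
\]
We have $\avg\langle f,G_\Gamma\rangle = (l/m)A(f)$, and $\avg\|G_\Gamma\|^2 \leq (1+\delta_m)(l/m)A(f)$ by \eqref{eq:corr}.
Since $\delta_m \leq l^{-1/2}$, it remains to show that
\begin{equation} \label{eq:cross}
\avg\langle f,P_\Gamma G_\Gamma\rangle \leq C\psi_d\sqrt l/m.
\end{equation}

The adjoint of $T$ is $T^*\phi(S_l) = \E[\phi(X_1) \mid S_l]$.
Write $\phi_i = \bar\phi+\chi_i$ with $\sum_i\chi_i = 0$, and let $\chi_\Gamma = \sum_{i\in\Gamma}\chi_i$.
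By exchangeability within the block,
\[
P_\Gamma G_\Gamma = (l\,T^*\bar\phi+T^*\chi_\Gamma)(S_\Gamma).
\]
The function $\bar\phi$ has mean zero, and the conservation law gives
\[
\int\bar\phi(x)\,x\,\rho(\df x) = \frac1m\,\E[f\,S_m] = 0.
\]
So $\bar\phi$ is orthogonal to the affine functions.
By Lemma~\ref{lem:conditioned} and duality, $\|l\,T^*\bar\phi\| \leq C\psi_d\|\bar\phi\|_\rho$.

For a mean-zero $\chi$, $T^*\chi(S_l)$ is a conditional expectation of $l^{-1}\sum_{i\leq l}\chi(X_i)$.
By \eqref{eq:corr}, $\|T^*\chi\|^2 \leq 2\|\chi\|_\rho^2/l$.
Also $\avg\|\chi_\Gamma\|_\rho^2 \leq (l/m)\sum_i\|\chi_i\|_\rho^2$, because $\sum_i\chi_i = 0$.
As $A(f) = m\|\bar\phi\|_\rho^2+\sum_i\|\chi_i\|_\rho^2$, we conclude that
\[
\avg\|P_\Gamma G_\Gamma\|^2 \leq C\psi_d^2/m.
\]
Since $P_\Gamma G_\Gamma$ is a function of $X_\Gamma$, we may replace $f$ in \eqref{eq:cross} by $\E[f \mid X_\Gamma]$.
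By \eqref{eq:step} and \eqref{eq:A},
\[
\avg\|\E[f \mid X_\Gamma]\|^2 = 1-\D_{m-l}(f) \leq \sum_{j=m-l+1}^m\frac2j \leq \frac{4l}{m}.
\]
Cauchy--Schwarz and the last two displays give \eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Taking the constant in the theorem large, we may assume that $l \geq C_1\log^2(2d)$ and $n \geq (2d)^{C_2}$, where $C_2$ is a large absolute constant.
Otherwise the claimed bound is negative.
If $l \geq n^{1/100}$, then $l \geq m_0$ and $\sqrt{d^3/l} \leq n^{-1/400}$, so \eqref{eq:largeblocks} gives the result.
Assume from now on that $l<n^{1/100}$, and let $k = \lceil\sqrt n\rceil$.
Then \eqref{eq:range} holds for every $m \geq k$.

Let $\Var f = 1$.
We may assume that $\D_l(f) \leq l/n$, since otherwise there is nothing to prove.
We have $\Gap_d(k,l) \geq cl/(kd^{16})$.
For $l \geq m_0$ this follows from \eqref{eq:largeblocks}, and for $l<m_0$ it follows from Theorem~\ref{thm:pairs} and monotonicity in $l$.
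By \eqref{eq:window},
\begin{equation} \label{eq:apriori}
\D_k(f) \leq \frac{\D_l(f)}{\Gap_d(k,l)} \leq Cd^{16}\,\frac kn.
\end{equation}

For $k<m \leq n$, the number $\D_m(f)$ is positive by \eqref{eq:largeblocks}.
Define the additive fraction of $f$ at level $m$ by
\[
\alpha_m = \frac{\avg_{|\Lambda|=m}\E[A(f_\Lambda)]}{\D_m(f)}.
\]
Then \eqref{eq:step} is the exact identity
\[
\D_k(f) = \prod_{j=k+1}^n\Bigl(1-\frac{\alpha_j}{j}\Bigr).
\]
Choose $m$ so that $\alpha_m$ is largest.
If $\alpha_m<1$, then $1-\alpha_j/j \geq (1-1/j)^{\alpha_m}$ for every $j$, so $\D_k(f) \geq (k/n)^{\alpha_m}$.
Comparing with \eqref{eq:apriori}, we find in all cases that
\[
\alpha_m \geq 1-\frac{C\log(2d)}{\log n}.
\]
Apply Lemma~\ref{lem:additive} to each $f_\Lambda$ with $|\Lambda| = m$, and average using \eqref{eq:window}.
This gives
\[
\D_l(f) \geq \frac lm\Bigl(\alpha_m-\frac{C\psi_d}{\sqrt l}\Bigr)\D_m(f).
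\]
By \eqref{eq:largeblocks}, $\D_m(f) \geq (m/n)(1-C\sqrt{d^3/k})$, and $\sqrt{d^3/k} \leq C/\log n$.
The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largen}]
By Theorem~\ref{thm:blocks}, $\Gap_d(n,l) \geq l/(2n)$ for $l = \lceil C\log^2(2d)\rceil$ and $n$ at least a suitable power of $2d$.
By \eqref{eq:telescope} and Lemma~\ref{lem:base},
\[
\Gap_d(n,2) \geq \frac{c}{n\,l^3d^3\log(2ld)} \geq \frac{c}{n\,d^3\log^7(2d)}. \qedhere
\]
\end{proof}

\end{document}
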